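\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dx}{d_x}
\newcommand{\dy}{d_y}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{train}}}
\newcommand{\Lr}{\mathcal{L}_{\mathrm{ridge}}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Demp}{D_{\mathrm{emp}}}
\newcommand{\GV}{\mathrm{GV}}
\newcommand{\Tset}{\mathcal{T}}
\newcommand{\act}{\varrho}

\title{Memorization Forces Malign Generalization in\\ Conditional Diffusion Models with Weight Decay}
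\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional diffusion model that memorizes its training pairs can lose almost all sample diversity at new conditions.
This effect, called malign generalization, has been derived for random features, Gaussian data and a single noise level.
In this work, we prove that weight decay forces it in networks that learn their features.
Take any training set with distinct conditions and any standard analytic denoiser that reads its noisy input through trainable linear weights, such as a U-Net or transformer that predicts the clean sample.
At every stationary point in a bounded set, however small the weight decay, these weights are bounded by a power of the training loss. So is the variance of the generated samples at every condition.
When conditions repeat, a dense input layer ends up reading exactly the directions in which samples sharing a condition differ.
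We further show that benign overfitting is possible and is stable under plain gradient flow, while weight decay $\lambda$ destroys it on the time scale $1/\lambda$.
Finally, for near-minimizers among two-layer ReLU networks, we bound the mean test Jacobian by the fourth root of the training loss, uniformly in high dimension and at polynomial sample sizes.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Diffusion models \citep{ho2020,song2021} generate data by repeatedly applying a learned denoiser. Their conditional versions are used when one prediction is not enough, as in image synthesis, inverse problems and forecasting. What they offer over regression is the spread of their samples at a condition never seen in training.

In many of these applications, each condition $y_i$ occurs once, with one sample $x_i$. The training loss is then minimized by any denoiser that returns $x_i$ at $y_i$ whatever its noisy input, and it says nothing about other conditions. \citet{kim2026} determined what a random-feature model does there. For Gaussian data and a fixed noise level, and assuming a Gaussian equivalence principle, they found that a very wide model stops using its noisy input and reduces to ridge regression of $x$ on $y$. They named this \emph{malign generalization}. They left open feature learning, parameter sharing across noise levels, cross-attention and adaptive normalization, non-Gaussian data, and repeated conditions.

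A network that learns its features has another option. It can switch off its noisy input at the $n$ training conditions and denoise correctly everywhere else. We therefore ask two questions. (i) Does memorization still destroy diversity when all layers of a general network are trained? (ii) If so, is the cause what networks can express, or how they are trained? We answer them as follows.
\begin{itemize}
\item Section~\ref{sec:stationary} answers (i). For the analytic architectures of Section~\ref{sec:network}, every bounded stationary point of the loss with weight decay satisfies
\[
\text{variance of the samples generated at }y\ \le\ C_y\,(\text{training loss})^{\alpha}
\]
at every condition $y$. The constants $C_y$ and $\alpha>0$ do not depend on the strength of the weight decay. The same theorem identifies what survives when conditions repeat.
\item Section~\ref{sec:flow} answers (ii). A two-layer network can memorize perfectly and still sample almost correctly at new conditions, and plain gradient flow reaches such networks from an open set of initializations. From the same initializations, any small weight decay removes the diversity while the training loss stays small.
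\item Section~\ref{sec:minimizers} gives explicit bounds for near-minimizers of the regularized loss. For two-layer ReLU networks, the mean test Jacobian is small once the training loss per coordinate is a small constant, even when the sample size is a large power of the dimension.
\item Section~\ref{sec:skip} proves the collapse for the score parameterization of \citet{kim2026}, with ReLU activation and both layers trained.
\end{itemize}

\subsection{Related work}
\paragraph{Memorization and generalization.}
Overfitting in unconditional diffusion models has been analyzed for random features \citep{george2025,bonnaire2025,urfin2026} and for kernels \citep{latourelle2026}. The last work also follows the reverse process, and shows that interpolation erases the learned covariance. These models have fixed features, as does that of \citet{kim2026}. \citet{farghly2026} exclude benign overfitting for every architecture, by showing that the empirical and population scores conflict. Their argument is unconditional, and Proposition~\ref{prop:benign} shows that distinct conditions remove the conflict. \citet{baptista2025} treat conditional memorization at the training conditions, where alone the unrestricted minimizer is determined. Empirically, finer conditioning increases memorization \citep{kaiser2026}, and conditional generators have long been seen to ignore their noise \citep{isola2017}.

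\paragraph{Weight decay.}
\citet{mousavi2023} use Stein's identity to show that sufficiently large weight decay removes the weights of a two-layer network on irrelevant Gaussian directions. We treat general architectures and arbitrarily small weight decay. Moreover, the input that disappears here is highly informative about the target. \citet{boursier2025} describe small weight decay as norm minimization along a nondegenerate manifold of minimizers, on the time scale $1/\lambda$. We make no nondegeneracy assumption. Sections~\ref{sec:minimizers} and~\ref{sec:skip} use the usual description of weight decay in two-layer ReLU networks as a sum of neuron costs \citep{neyshabur2015,ongie2020}.

\section{Preliminaries}
\paragraph{Diffusion process.}
Samples are $x\in\R^{\dx}$ and conditions are $y\in\R^{\dy}$. For $t\in(0,\infty]$, put
\[
a_t:=e^{-t},\qquad h_t:=1-e^{-2t},\qquad x_t:=a_tx+\sqrt{h_t}\,\epsilon,\qquad \epsilon\sim\N(0,I).
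\]
The level $t=\infty$ is pure noise. A schedule is a finite set $\Tset$ of levels, at least one of them finite, with weights $\omega_t>0$ that sum to one.

Given denoisers $D^t(x,y)$, a \emph{sampler} starts from $X_0\sim\N(0,I)$ and computes
\begin{equation}
X_{j+1}=\mu_jX_j+\nu_jD^{t_j}(X_j,y)+\gamma_j\epsilon_j\quad(0\le j<J),\qquad
\hat x=D^{t_J}(X_J,y).
\label{eq:sampler}
\end{equation}
Here $t_j\in\Tset$, the real coefficients are arbitrary, and the $\epsilon_j$ are independent standard Gaussian vectors. This covers the ancestral sampler \citep{ho2020} and DDIM \citep{ddim2021} with any number of steps.

\paragraph{Conditional score matching.}
Write $x_{i,t}:=a_tx_i+\sqrt{h_t}\epsilon$. Up to the choice of weights, denoising score matching minimizes
\[
\Ltr(\theta):=\frac1{n\dx}\sum_{i=1}^n\sum_{t\in\Tset}\omega_t\,
\E_\epsilon\big\|D_\theta^t(x_{i,t},y_i)-x_i\big\|^2 .
\]
Its unrestricted minimizer at a training condition is the empirical denoiser
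\begin{equation}
\Demp^t(x,y_i):=\frac{\sum_{j:\,y_j=y_i}x_j\exp(-\|x-a_tx_j\|^2/2h_t)}
{\sum_{j:\,y_j=y_i}\exp(-\|x-a_tx_j\|^2/2h_t)} .
\label{eq:emp}
\end{equation}
The \emph{excess loss} $\Ex(\theta)\ge0$ is defined like $\Ltr(\theta)$, with the target $x_i$ replaced by $\Demp^t(x_{i,t},y_i)$. Since $\Demp$ is a conditional expectation, $\Ltr-\Ex$ does not depend on $\theta$.

\section{Problem setup}
\subsection{Data model}
Unless stated otherwise, the training pairs $(x_i,y_i)$, $i\le n$, are arbitrary. Define the \emph{within-condition span}
\[
S:=\operatorname{span}\{x_i-x_j:\ y_i=y_j\},
\]
let $\Pi$ be the orthogonal projection onto $S$, and put $\Pi_\perp:=I-\Pi$. The dimension of $S$ is at most $n$ minus the number of distinct conditions. The main case is $S=\{0\}$. It holds when the conditions are distinct, and it also allows duplicated pairs and one image with several captions. In this case $\Demp^t(x,y_i)=x_i$ and $\Ex=\Ltr$.

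\subsection{Network model}
\label{sec:network}
We split the finitely many parameters as $\theta=(w,\vartheta)$ and consider denoisers
\begin{equation}
D_\theta^t(x,y)=F^t(Wx,\,y;\,\vartheta),\qquad W=W(w)\text{ a matrix that is linear in }w.
\label{eq:model}
\end{equation}
Thus $w$ consists of the weights that read the noisy input, such as a dense layer, a convolution or a patch embedding. The condition and the noise level may enter $F$ in any way, and parameters may be shared across levels. Noise and velocity prediction add a skip term proportional to $x$. They have the form~\eqref{eq:model} if that term carries a trainable multiplier, counted in $w$. Section~\ref{sec:skip} discusses fixed skip terms.

If $S=\{0\}$, set $w_\perp:=w$. If $S\ne\{0\}$, we assume that the input layer is dense, so that $w=W$, and set $w_\perp:=W\Pi_\perp$. In both cases $w\mapsto w_\perp$ is an orthogonal projection and $W(w_\perp)=W\Pi_\perp$. Training uses weight decay $\lambda$:
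\begin{equation}
\Lr(\theta):=\Ltr(\theta)+\frac\lambda2\|\theta\|^2 .
\label{eq:ridge}
\end{equation}

\paragraph{Activation assumption.}
In Sections~\ref{sec:stationary} and~\ref{sec:flow} we assume the following for each $y$ and $t$. The map $(z,\vartheta)\mapsto F^t(z,y;\vartheta)$ is real analytic. It and each of its partial derivatives is bounded by a polynomial in $\|z\|$, locally uniformly in $\vartheta$.

Analytic maps with polynomially bounded derivatives are closed under composition. They include polynomials, $\tanh$, SiLU, GELU, softmax, and layer or group normalization with a positive stabilizing constant. The assumption therefore holds for U-Nets and transformers built from these operations, whether they use concatenation, cross-attention or adaptive normalization.

\paragraph{Proof techniques.}
The starting point is elementary. If $S=\{0\}$ and the loss is exactly zero, rescaling $w$ keeps it zero. Stationary points of~\eqref{eq:ridge}, however, generally have positive loss and need not be minima. The zero-loss set can be singular, and the Gaussian average destroys analyticity: the Taylor series of $\E\tanh^2(w\epsilon)$ at $w=0$ diverges.

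We combine two inequalities. The first bounds how fast the loss can fall when $w_\perp$ grows, in the spirit of the Harnack inequality of \citet{liyau1986}. The second is a gradient inequality of the type of \citet{loj1963} for the non-analytic function $\Ex$. We prove it by resolution of singularities. The factorization is modeled on \citet{watanabe2009}, whose hypothesis of analyticity with values in a function space fails here.

\subsection{Quantities of interest}
We measure diversity at a condition $y$ by the \emph{generated variance} of the full sampler,
\[
\GV_\theta(y):=\frac1{\dx}\tr\Cov(\hat x\mid y).
\]
When the pairs are drawn from a law $P_{xy}$ with finite second moments, $D_\star^t(x_t,y):=\E[x\mid x_t,y]$ is the true denoiser. We then also use the \emph{mean test Jacobian}
\[
G_t(\theta):=\E\big[\nabla_xD_\theta^t(x_t,y)\big],
\]
where $(x,y)$ is a fresh pair. It is the counterpart of the matrix $G_x$ of \citet{kim2026}.

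\section{Main results}
Section~\ref{sec:stationary} treats stationary points and Section~\ref{sec:flow} treats gradient flow. Sections~\ref{sec:minimizers} and~\ref{sec:skip} treat minimizers, and do not need analyticity.

\subsection{Stationary points and malign generalization}
\label{sec:stationary}
Rescaling $w_\perp$ has the same effect on $\Ex$ as replacing the Gaussian law of $x_{i,t}$ by another Gaussian law. This limits the loss that a network can save by enlarging $w_\perp$.

\begin{lemma}
\label{lem:harnack}
Let $\kappa:=\dx+\max_{i,t}a_t^2\|x_i\|^2/(4h_t)$. For every $\theta$,
\[
\langle w_\perp,\nabla_w\Ex(\theta)\rangle\ \ge\ -\kappa\,\Ex(\theta).
\]
In particular, every stationary point of $\Lr$ satisfies $\lambda\|w_\perp\|^2\le\kappa\,\Ex(\theta)$.
\end{lemma}

The constant $\kappa$ does not involve the architecture. The bound still contains $\lambda$, which is small in a model that memorizes. The main theorem removes it.

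\begin{theorem}[Memorization forces malign generalization]
\label{thm:main}
Fix an architecture satisfying the activation assumption, a training set, a schedule and a radius $R$. There are $\alpha,C,\ell_0>0$ such that the following hold for every $\lambda>0$ and every stationary point $\theta$ of $\Lr$ with $\|\theta\|\le R$.
\begin{enumerate}[label=(\alph*)]
\item $\|w_\perp\|^2\le C\,\Ex(\theta)^\alpha$.
\item If $\Ex(\theta)\le\ell_0$, then $\|Wv\|\ge\|v\|/C$ for all $v\in S$.
\item For each sampler and each $y\in\R^{\dy}$ there is $C_y$, independent of $\theta$ and $\lambda$, with
\[
\E\big\|\hat x-F^{t_J}(W\Pi X_J,y;\vartheta)\big\|^2\le C_y\,\Ex(\theta)^\alpha .
\]
\end{enumerate}
In particular, if $S=\{0\}$, then at every condition $y$
\begin{equation}
\GV_\theta(y)\le C_y\,\Ltr(\theta)^\alpha,
\label{eq:collapse}
\end{equation}
and at a training condition $y=y_i$ we have $\E\|\hat x-x_i\|^2\le C_y\Ltr(\theta)^\alpha$.
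\end{theorem}

With distinct conditions, a memorizing network thus disconnects its noisy input. Its samples approach the deterministic prediction $F^{t_J}(0,y;\vartheta)$, whatever the true conditional law and the conditioning mechanism. Because (a) concerns the weights, it also controls the denoiser at the inputs that the sampler visits, which may be far from noised test data.

With repeated conditions, (a) and (b) show that every zero-excess-loss limit of these stationary points has
\[
\ker W=S^\perp .
\]
The network reads exactly the directions in which the training set displays variation at a fixed condition. By (c), its samples at any condition approach a smooth image of $S$. Hence $k$ repetitions of conditions leave at most $k$ dimensions of diversity.

\begin{remark}
The theorem has content when the ball contains a network with $\Ex=0$. For $S=\{0\}$, this means that the architecture can fit the $x_i$ from the $y_i$ alone. The proof uses stationarity only through $\nabla_w\Ex=-\lambda w$ and $\|\nabla\Ex\|\le\lambda R$. Biases and normalization gains in $\vartheta$ may therefore be exempt from weight decay.
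\end{remark}

\subsection{Gradient flow and the lifetime of benign overfitting}
\label{sec:flow}
We next follow the flow $\dot\theta(\tau)=-\nabla\Lr(\theta(\tau))$ from a moment at which the loss is small.

\begin{theorem}
\label{thm:flow}
In the setting of Theorem~\ref{thm:main}, there are $\alpha,C,\ell_1,\lambda_0>0$ such that the following hold whenever $\|\theta(0)\|\le R$ and $\Ex(\theta(0))\le\ell_1$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\lambda\le\lambda_0$, then for all $\tau\ge0$,
\[
\|\theta(\tau)\|\le R+3,\qquad
\Ex(\theta(\tau))\le\max\{\Ex(\theta(0)),\lambda\},\qquad
\|w_\perp(\tau)\|^2\le C(e^{-\lambda\tau}+\lambda^\alpha).
\]
If $S=\{0\}$, then $\GV_{\theta(\tau)}(y)\le C_y(e^{-\lambda\tau}+\lambda^\alpha)$ at every $y$.
\item If $\lambda=0$, the flow converges to a network with $\Ex=0$, at distance at most $C\,\Ex(\theta(0))^\alpha$ from $\theta(0)$.
\end{enumerate}
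\end{theorem}

The two cases can lead to opposite behavior at new conditions.

\begin{proposition}[Benign overfitting without weight decay]
\label{prop:benign}
Suppose that the training conditions are distinct, that $y$ has a density under $P_{xy}$, and that each $D_\star^t$ is continuous. Fix a sampler and $\delta>0$. There are a width and a nonempty open set of initializations of
\[
D_\theta^t(x,y)=A\tanh(Wx+Uy+a_tv+b)
\]
from which gradient flow with $\lambda=0$ converges to a network with $\Ltr=0$ and
\[
\mathbb P\big(\|\hat x-\hat x_\star\|\ge\delta\big)<\delta .
\]
Here $\hat x_\star$ is generated with $D_\star$, from the same fresh condition and the same noise as $\hat x$. Theorem~\ref{thm:flow}(a) applies to all of these initializations.
\end{proposition}

This network returns $x_i$ exactly at $y_i$ and imitates the ideal sampler elsewhere. So no argument based only on expressivity can prove~\eqref{eq:collapse}, and the hypothesis $\lambda>0$ cannot be dropped. With a small $\lambda>0$, the same network loses its diversity on the time scale $1/\lambda$. Its training loss stays small throughout and gives no warning.

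\subsection{Minimizers and dimension-free bounds}
\label{sec:minimizers}
The constants above come from compactness. We obtain explicit ones for minimizers when one network serves all noise levels, including pure noise. In this subsection, assume $\infty\in\Tset$ and
\begin{equation}
D_\theta^t(x,y)=F(Wx+b_t,\,y;\,\vartheta),\qquad
\Lr=\Ltr+\frac\lambda2\big(\|w\|^2+\|\vartheta\|^2\big).
\label{eq:shared}
\end{equation}
The map $F$ is any measurable architecture. The vectors $b_t$ hold the input bias and the time embedding, and are trained without penalty. Setting $w=0$ and $b_t\equiv b$ gives a regression network. Define
\[
N(\ell):=\inf\Big\{\tfrac12\|\vartheta\|^2:\ \frac1{n\dx}\sum_i\|F(b,y_i;\vartheta)-x_i\|^2\le\ell\text{ for some }b\Big\},
\qquad N_0:=\lim_{\ell\downarrow0}N(\ell).
\]
For $\eta\in[0,1]$, call $\theta$ an \emph{$\eta$-minimizer} if $\Lr(\theta)\le(1+\eta)\inf\Lr$.

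\begin{lemma}[Reduction to regression]
\label{lem:freeze}
If $N_0<\infty$ and $\lambda>0$, every $\eta$-minimizer satisfies
\[
\Ltr\le2\lambda N_0,\qquad
\tfrac12\|\vartheta\|^2\le(1+\eta)N_0,\qquad
\tfrac12\|w\|^2\le\eta N_0+N_0-N(\Ltr/\omega_\infty).
\]
Moreover, for some $b$, the regression network $F(b,\cdot\,;\vartheta)$ has training error at most $\Ltr/\omega_\infty$.
\end{lemma}

The noisy input receives only the norm that regression saves by tolerating the error $\Ltr/\omega_\infty$. As $\lambda,\eta\to0$, we get $w\to0$, and $\vartheta$ asymptotically solves the minimum-norm interpolation of $x$ from $y$. This extends the reduction to regression found by \citet{kim2026} to any architecture of the form~\eqref{eq:shared}.

Now take $\act(u):=\max(u,0)$ and
\begin{equation}
D_\theta^t(x,y)=A\,\act(Wx+Uy+b_t),\qquad w=W,\quad\vartheta=(A,U),
\label{eq:twolayer}
\end{equation}
with all infima taken over all finite widths. Define
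\[
K_{ij}:=\E_{u\sim\N(0,I/\dy)}\big[\act(u^\top y_i)\act(u^\top y_j)\big],\qquad M:=\lambda_{\min}(K)^{-1/2}.
\]
For nearly orthogonal conditions, $M$ is of constant order. For example, for standard Gaussian conditions and $n\le\dy^{\,k}$, it is bounded by a function of $k$ with probability tending to one as $\dy\to\infty$ (Appendix~\ref{app:consequences}). We write $\|\cdot\|_*$ for the nuclear norm.

\begin{theorem}[Dimension-free bound]
\label{thm:twolayer}
Let the training pairs be i.i.d.\ from $P_{xy}$. There is an absolute constant $C_0$ such that the following holds with probability at least $1-e^{-\dx}$. If $M<\infty$ and $\sum_i\|x_i\|^2\le4n\dx$, then for every $\lambda>0$, every $\eta$-minimizer of the form~\eqref{eq:twolayer} and every $t\in\Tset$,
\begin{align}
\frac{\|G_t\|_*}{\dx}&\le\sqrt{\frac{\Ltr}{\omega_th_t}}+C_0\sqrt{1+\frac{\dy}{\dx}}\;\Delta,
\qquad \Delta:=M\Big(\eta+\sqrt{\Ltr/\omega_\infty}\Big)^{1/2},
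\label{eq:jac}\\
\frac{\|A\|_F\|W\|_F}{\dx}&\le6\sqrt{\frac n{\dx}}\;\Delta,
\qquad\qquad \Ltr\le4\lambda M\sqrt{n\dx}.
\label{eq:product}
\end{align}
\end{theorem}

For bounded $M$, $\dy\le\dx$, a fixed schedule and $\eta\le\sqrt{\Ltr}\le1$, the right side of~\eqref{eq:jac} is $O(\Ltr^{1/4})$. It does not grow with $n$ or $\dx$. When $n\gg\dx$, the bound~\eqref{eq:product} leaves room for a denoiser of full rank, so~\eqref{eq:jac} does not follow from small weights alone. The remaining norm is too small to make that denoiser act on test pairs and not on training pairs.

A small $G_t$ is incompatible with good denoising. With $m_t:=\dx^{-1}\E\|D_\star^t-x\|^2$,
\begin{equation}
\frac1{\dx}\E\|D_\theta^t-D_\star^t\|^2\ \ge\ \frac{\big(a_tm_t-h_t\tr G_t/\dx\big)^2}{h_t-a_t^2m_t}.
\label{eq:risk}
\end{equation}
If $x\mid y$ is Gaussian with covariance $\varsigma I$ and $G_t=0$, the right side equals $\varsigma-m_t$. This is the excess risk of discarding $x_t$ and predicting $\E[x\mid y]$.

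In the proportional regime $n=O(\dx)$, \eqref{eq:product} also controls the sampler. Let $\delta:=\|A\|_F\|W\|_F/\dx$, and take a sampler with $\gamma_j=0$ and $\mu_j\ne0$. At every $y$, the map $\Psi:X_0\mapsto X_J$ satisfies
\begin{equation}
\operatorname{vol}(\Psi(B))^{1/\dx}\le e^{\delta\sum_j|\nu_j/\mu_j|}\,\Big(\prod_j|\mu_j|\Big)\operatorname{vol}(B)^{1/\dx}
\label{eq:volume}
\end{equation}
for Borel sets $B$. For DDIM, $\prod_j\mu_j=(h_{t_J}/h_{t_0})^{1/2}$. As $\delta\to0$, the final state therefore occupies no more volume per coordinate than its remaining noise.

\subsection{A fixed skip connection}
\label{sec:skip}
Theorem~\ref{thm:main} cannot hold for all architectures if a fixed multiple of $x$ bypasses $w$. For example, take $n=\dx=1$ and $D_\theta(x,y)=x+(\vartheta+wx)e^{-\|y-y_1\|^2}$. The minimizers tend to $(w,\vartheta)=(-1,x_1)$ as $\lambda\to0$, and the limit depends on $x$ at every $y\ne y_1$.

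The collapse does hold for the two-layer score model of \citet{kim2026}, with ReLU activation and its first layer trained. Fix a single level $t<\infty$, and let
\begin{equation}
s_\theta(x,y)=A\,\act(Wx+Uy),\qquad D_\theta(x,y)=\frac{x+h_ts_\theta(x,y)}{a_t},\qquad\theta=(A,W,U).
\label{eq:score}
\end{equation}

\begin{proposition}
\label{prop:skip}
Fix a width at which~\eqref{eq:score} can attain $\Ltr=0$, and let $\theta_\lambda$ minimize~\eqref{eq:ridge}. Then $\theta_\lambda$ is bounded. For every limit point $\theta$ as $\lambda\to0$, the denoiser $D_\theta(x,y)$ is independent of $x$ at every $y$.
\end{proposition}

Any width of at least $2\dx+n$ qualifies when $K$ is invertible: $2\dx$ neurons produce $-x/h_t$, and $n$ more fit the samples. By dominated convergence, a sampler built from one such minimizer per level has $\GV(y)\to0$ at every $y$.

\section{Conclusion}
Malign generalization does not depend on fixed features, Gaussian data or concatenation. Under weight decay, a network of the form~\eqref{eq:model} that memorizes distinct conditions disconnects its noisy input, and its full sampler becomes deterministic at every condition. Networks that overfit benignly exist, but weight decay moves away from them. For two-layer minimizers, the test denoiser already fails at a training loss that is a small constant.

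\paragraph{Limitations and future work.}
First, the constants in Theorems~\ref{thm:main} and~\ref{thm:flow} are not explicit and may be very large. These theorems describe networks of small loss and bounded norm, and do not prove that training reaches one. Theorem~\ref{thm:twolayer} is explicit, but it needs two layers and near-optimality, and it bounds a Jacobian and a volume instead of a variance.

Second, we do not cover deep networks with a fixed skip connection. The U-Nets of \citet{kim2026} predict the noise and are trained without weight decay, so our theorems do not by themselves explain those experiments. Proposition~\ref{prop:benign} shows that an explanation must use more than a small training loss.

Third, the null condition of classifier-free guidance is shared by all samples. It can make $S$ the whole space, and Theorem~\ref{thm:main} then places no limit on diversity.

\clearpage
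\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Notation and conventions}
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule Symbol & Meaning\\ \midrule
$S,\Pi,\Pi_\perp$ & Within-condition span and the projections onto $S$ and $S^\perp$.\\
$w,W,\vartheta$ & Weights that read the noisy input, their matrix, and the other parameters.\\
$w_\perp$ & The part of $w$ that reads $S^\perp$.\\
$\Ltr,\Ex,\Lr$ & Training loss, excess training loss, and regularized loss.\\
$t,\tau$ & Noise level and training time.\\
$N(\ell),N_0$ & Least cost of regression with error $\ell$, and its limit as $\ell\downarrow0$.\\
\bottomrule
\end{tabular}
\end{center}
Constants $C$ and $C_y$ may change from line to line. They never depend on $\lambda$, $\tau$, or the point $\theta$ in the given ball. Under the activation assumption, $\theta\mapsto D_\theta^t(x,y)$ is analytic. Each of its derivatives is continuous in $(\theta,x)$ and bounded by a polynomial in $\|x\|$, locally uniformly in $\theta$. Hence $\Ex$ is smooth, and all differentiations under Gaussian integrals below are justified.

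\section{Proofs for stationary points}
\subsection{Rescaling the input weights}
\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
For $s>0$, put $\theta_s:=(w+(s-1)w_\perp,\vartheta)$ and $T_s:=\Pi+s\Pi_\perp$. Then $D_{\theta_s}^t(x,y)=D_\theta^t(T_sx,y)$. The ratio of two weights in~\eqref{eq:emp} depends on $x$ only through $x^\top(x_j-x_l)$, where $x_j-x_l\in S$. Hence $\Demp^t(T_sx,y_i)=\Demp^t(x,y_i)$.

Let $e_{i,t}(x):=\|D_\theta^t(x,y_i)-\Demp^t(x,y_i)\|^2$, let $p_{i,t}$ be the density of $x_{i,t}$, and let $r:=\dim S^\perp$. A change of variables gives
\[
\Ex(\theta_s)=\frac1{n\dx}\sum_{i,t}\omega_t\int e_{i,t}(x)\,s^{-r}p_{i,t}(T_s^{-1}x)\,dx .
\]
By completing the square,
\[
\frac{\partial}{\partial s}\Big|_{s=1}\log\big(s^{-r}p_{i,t}(T_s^{-1}x)\big)
=-r+\frac{\langle\Pi_\perp x,\ \Pi_\perp x-a_t\Pi_\perp x_i\rangle}{h_t}
\ge-r-\frac{a_t^2\|x_i\|^2}{4h_t}\ge-\kappa .
\]
Since $e_{i,t}\ge0$, we get $\langle w_\perp,\nabla_w\Ex\rangle=\frac{d}{ds}\Ex(\theta_s)|_{s=1}\ge-\kappa\Ex(\theta)$. At a stationary point, $\nabla_w\Ex=-\lambda w$, and $\langle w_\perp,w\rangle=\|w_\perp\|^2$.
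\end{proof}

\subsection{A gradient inequality for the denoising loss}
We use two published results. First, the ring of germs of real-analytic functions at a point is Noetherian. Second, ideals in this ring can be principalized \citep{hironaka1964,bm1997}, in the following sense.

\begin{quote}
Let $g_1,\dots,g_m$ be real analytic near $\theta_0$, not all identically zero. There are an open neighborhood $\mathcal U$ of $\theta_0$, a real-analytic manifold $\mathcal M$ and a proper surjective analytic map $\phi:\mathcal M\to\mathcal U$ with this property. Every point of $\mathcal M$ is the origin of local coordinates $\xi$ in which $g_j\circ\phi=\xi^kf_j(\xi)$ for all $j$. Here $\xi^k=\prod_l\xi_l^{k_l}$ is a single monomial, the $f_j$ are analytic, and $f_j(0)\ne0$ for some $j$.
\end{quote}

\begin{lemma}
\label{lem:loj}
Under the activation assumption, for every $R$ there are $\alpha\in(0,\frac14]$, $c>0$ and $\ell_0\in(0,1]$ such that
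\[
\|\nabla\Ex(\theta)\|\ge c\,\Ex(\theta)^{1-\alpha}\qquad\text{whenever }\|\theta\|\le R\text{ and }\Ex(\theta)\le\ell_0 .
\]
\end{lemma}

\begin{proof}
Let $u$ collect a point $x$, an index $i$, a level $t$ and an output coordinate. Let $g(\theta;u)$ be that coordinate of $D_\theta^t(x,y_i)-\Demp^t(x,y_i)$. Then $\Ex(\theta)=\int g(\theta;u)^2\,\pi(du)$, where $\pi$ is a positive multiple of a nondegenerate Gaussian law in $x$ for each value of the discrete indices.

\medskip\noindent\textbf{Finitely many generators.}
Fix $\theta_0$ with $\Ex(\theta_0)=0$. By continuity, $g(\theta_0;u)=0$ for all $u$. We first prove the inequality near $\theta_0$. If all $g(\cdot\,;u)$ vanish identically, there is nothing to prove. Otherwise, the ideal generated by their germs at $\theta_0$ is generated by finitely many of them, say $g_j=g(\cdot\,;u_j)$ for $j\le m$.

Principalize these functions, and take a point of $\phi^{-1}(\theta_0)$. Let $Q$ be an open cube centered at $\xi=0$ whose closure lies in its chart. We have $k\ne0$ because all $g_j$ vanish at $\theta_0$.

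\medskip\noindent\textbf{Factoring the loss.}
For each $u$, the function $\Gamma(\xi;u):=g(\phi(\xi);u)$ is analytic on all of $Q$, and its germ at $0$ is divisible by $\xi^k$. So for every $l$ and every $r<k_l$, the derivative $\partial_l^r\Gamma$ vanishes on $\{\xi_l=0\}$ near $0$. This neighborhood may depend on $u$. By the identity theorem, however, the derivative vanishes on the whole connected slice $Q\cap\{\xi_l=0\}$.

Apply Taylor's formula with integral remainder in each variable with $k_l\ge1$. On $Q$ it gives $\Gamma(\xi;u)=\xi^k\psi(\xi;u)$, where
\[
\psi(\xi;u):=\int(\partial^k\Gamma)\big((s_l\xi_l)_l;u\big)\prod_{l:\,k_l\ge1}\frac{(1-s_l)^{k_l-1}}{(k_l-1)!}\,ds_l .
\]
Here $s_l$ ranges over $[0,1]$ if $k_l\ge1$, and $s_l=1$ otherwise. Thus $\psi$ and $\nabla_\xi\psi$ are continuous and bounded on $Q$ by a polynomial in $\|x\|$. Consequently,
\[
\Ex(\phi(\xi))=\xi^{2k}\,\Lambda(\xi),\qquad \Lambda(\xi):=\int\psi(\xi;u)^2\,\pi(du),
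\]
and $\Lambda$ is continuously differentiable. For some $j$ we have $\psi(0;u_j)=f_j(0)\ne0$. Since $\psi(0;\cdot)$ is continuous and $\pi$ has full support, $\Lambda(0)>0$.

\medskip\noindent\textbf{The inequality on a cube.}
Shrink $Q$ so that $\Lambda$ is bounded below and $|\xi_l\,\partial_l\log\Lambda|\le1$ for all $l$. Take $\xi\in Q$ with $\Ex(\phi(\xi))>0$. Among the indices with $k_l\ge1$, choose $l$ with the smallest $|\xi_l|$. With $|k|:=\sum_jk_j$, we have $|\xi_l|^{2|k|}\le\xi^{2k}\le C\,\Ex(\phi(\xi))$. Hence
\[
\big|\partial_l(\Ex\circ\phi)\big|
=\frac{\Ex\circ\phi}{|\xi_l|}\,\big|2k_l+\xi_l\,\partial_l\log\Lambda\big|
\ge\frac{\Ex\circ\phi}{|\xi_l|}
\ge C^{-1}(\Ex\circ\phi)^{1-1/(2|k|)} .
\]
The derivative of $\phi$ is bounded on $Q$. By the chain rule, the required inequality holds on $\phi(Q)$ with $\alpha=1/(2|k|)$.

\medskip\noindent\textbf{Compactness.}
Finitely many such cubes cover the compact set $\phi^{-1}(\theta_0)$. Let $\mathcal O$ be their union. The proper map $\phi$ is closed, so $\mathcal U\setminus\phi(\mathcal M\setminus\mathcal O)$ is an open neighborhood of $\theta_0$. By surjectivity, it lies in $\phi(\mathcal O)$.

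Finitely many such neighborhoods cover the zeros of $\Ex$ in the closed ball of radius $R$. On the rest of the ball, $\Ex$ is bounded below by a positive number. Choose $\ell_0\le1$ smaller than that number. Decreasing $\alpha$ weakens the inequality when $\Ex\le1$, so we may use a common $c$ and a common $\alpha\le\frac14$.
\end{proof}

\subsection{From the weights to the sampler}
\begin{lemma}
\label{lem:sampler}
For every $R$, every $y$ and every sampler, there is $C_y$ such that for all $\|\theta\|\le R$,
\[
\E\big\|\hat x-F^{t_J}(W\Pi X_J,y;\vartheta)\big\|^2\le C_y\|w_\perp\|^2 .
\]
\end{lemma}
\begin{proof}
The denoiser has polynomial growth in $x$, uniformly on the ball. By induction in~\eqref{eq:sampler}, every moment of $X_J$ is therefore bounded uniformly on the ball. Since $Wx-W\Pi x=W(w_\perp)x$, the mean value theorem gives, for some $q$,
\begin{equation}
\|F^t(Wx,y;\vartheta)-F^t(W\Pi x,y;\vartheta)\|\le C_y\|w_\perp\|(1+\|x\|)^q .
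\label{eq:mvt}
\end{equation}
Put $x=X_J$, square, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $\alpha,c,\ell_0$ from Lemma~\ref{lem:loj}. If $\Ex(\theta)=0$, then $w_\perp=0$ by Lemma~\ref{lem:harnack}. If $\Ex(\theta)>\ell_0$, the bound holds with $C=R^2\ell_0^{-\alpha}$. In the remaining case, stationarity gives $\lambda R\ge\|\nabla\Ex\|\ge c\,\Ex^{1-\alpha}$. Lemma~\ref{lem:harnack} then yields
\[
\|w_\perp\|^2\le\frac{\kappa\,\Ex}{\lambda}\le\frac{\kappa R}{c}\,\Ex^\alpha .
\]

(b) Suppose that no choice of $C$ and $\ell_0$ works. By compactness, there are $\theta$ with $\Ex(\theta)=0$ and a unit vector $v\in S$ with $Wv=0$. Then $\Demp^t(\cdot,y_i)=D_\theta^t(\cdot,y_i)$ is constant along $v$ for all $i$ and $t$. Take $t<\infty$. Differentiating~\eqref{eq:emp} shows that $v^\top(\nabla_x\Demp^t)v$ equals $a_t/h_t$ times the variance of $v^\top x_j$ under the weights in~\eqref{eq:emp}. These weights are positive. So $v^\top x_j=v^\top x_l$ whenever $y_j=y_l$, which gives $v\perp S$, a contradiction.

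(c) Combine (a) with Lemma~\ref{lem:sampler}.

If $S=\{0\}$, the comparison point in (c) is the deterministic vector $F^{t_J}(0,y;\vartheta)$, which proves~\eqref{eq:collapse}. At $y=y_i$, apply~\eqref{eq:mvt} with $x=x_{i,t_J}$ to obtain $\|F^{t_J}(0,y_i;\vartheta)-x_i\|^2\le C(\Ltr+\|w\|^2)$. Since $\Ltr$ is bounded on the ball, this is at most $C\Ltr^\alpha$.
\end{proof}

\section{Proofs for gradient flow}
\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Apply Lemma~\ref{lem:loj} with radius $R':=R+3$, and put $e_\lambda:=(2\lambda R'/c)^{1/(1-\alpha)}$. Choose $\lambda_0\le1$ so that $e_\lambda\le\min(\lambda,\ell_0)$ for all $\lambda\le\lambda_0$. Choose $\ell_1\le\ell_0$ so that $3\ell_1^\alpha/(c\alpha)\le1$.

\medskip\noindent\textbf{The fast phase.}
Suppose that $\|\theta\|\le R'$, $e_\lambda\le\Ex\le\ell_0$ and $\Ex>0$. Then $\lambda\|\theta\|\le\frac12\|\nabla\Ex\|$, so
\begin{equation}
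\dot\Ex\le-\tfrac12\|\nabla\Ex\|^2\le-\tfrac{c^2}2\Ex^{2-2\alpha},
\qquad
\|\dot\theta\|\le\tfrac32\|\nabla\Ex\|\le-\frac{3\dot\Ex}{\|\nabla\Ex\|}\le-\frac3{c\alpha}\frac{d}{d\tau}\Ex^\alpha .
\label{eq:fast}
\end{equation}
Let $\tau_1\in[0,\infty]$ be the first time at which $\Ex\le e_\lambda$. Up to $\tau_1$, the path has length at most $3\Ex(\theta(0))^\alpha/(c\alpha)\le1$. It thus stays in the ball of radius $R+1$, and~\eqref{eq:fast} remains valid. Integrating the first inequality gives, for $\tau<\tau_1$,
\[
\Ex(\theta(\tau))\le C(1+\tau)^{-1/(1-2\alpha)}\le C(1+\tau)^{-1-2\alpha}.
\]
If $\lambda=0$, then $e_\lambda=0$ and every zero of $\Ex$ is a fixed point. This proves (b).

\medskip\noindent\textbf{The slow phase.}
Let $0<\lambda\le\lambda_0$. The function $\Ex+\frac\lambda2\|\theta\|^2$ does not increase along the flow. So for $\tau\ge\tau_1$,
\[
\|\theta(\tau)\|^2\le(R+1)^2+2e_\lambda/\lambda<R'^2 .
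\]
By~\eqref{eq:fast}, $\dot\Ex<0$ whenever $\Ex=e_\lambda$, so the loss never rises above $e_\lambda$ again. This proves the first two bounds in (a). It also gives $\Ex(\theta(\tau))\le e_\lambda+C(1+\tau)^{-1-2\alpha}$ for all $\tau$.

By Lemma~\ref{lem:harnack}, $\frac d{d\tau}\|w_\perp\|^2\le2\kappa\Ex-2\lambda\|w_\perp\|^2$. Integrate this inequality and split the integral at $\tau/2$:
\begin{align*}
\|w_\perp(\tau)\|^2
&\le R^2e^{-2\lambda\tau}+2\kappa\int_0^\tau e^{-2\lambda(\tau-s)}\Ex(\theta(s))\,ds\\
&\le Ce^{-\lambda\tau}+\frac{\kappa e_\lambda}\lambda+C(1+\tau)^{-2\alpha}.
\end{align*}
Here $e_\lambda/\lambda\le C\lambda^\alpha$. The last term is at most $C\lambda^\alpha$ if $\tau\ge1/\lambda$, and at most $Ce^{-\lambda\tau}$ otherwise. The bound on $\GV$ follows from Lemma~\ref{lem:sampler}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benign}]
Two-layer networks with a continuous nonpolynomial activation approximate continuous functions uniformly on compact sets. They also interpolate arbitrary values at finitely many distinct points \citep[Theorems~3.1 and~5.1]{pinkus1999}. Choose a $\tanh$ network $f(y)$ with $f(y_i)=x_i$. Let $l_i(y)$ be the first coordinate of $y-y_i$, and put $q:=\prod_il_i$. A fresh condition has $q(y)\ne0$ almost surely.

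Fix a compact set of points $(x,y,a_t)$, $t\in\Tset$, on which $q(y)\ne0$. On this set, approximate $(D_\star^t-f)/q$ uniformly by $\sum_kA_k\tanh^{(n)}(z_k)$. Here $\tanh^{(n)}$ is the $n$th derivative, and each $z_k$ is affine in $(x,y,a_t)$. For $\rho>0$, the fundamental theorem of calculus gives
\[
\rho^{-n}\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}\tanh\Big(z_k+\rho\sum_{i\in I}l_i(y)\Big)
=q(y)\int_{[0,1]^n}\tanh^{(n)}\Big(z_k+\rho\sum_is_il_i(y)\Big)ds .
\]
The left side is a $\tanh$ network. The right side vanishes at every $y_i$, and tends to $q(y)\tanh^{(n)}(z_k)$ uniformly on the compact set as $\rho\to0$. Multiply by $A_k$, sum over $k$, and add $f$.

Exhausting $\{q\ne0\}$ by compact sets, we obtain networks with $\Ltr=0$ that converge to $D_\star$ locally uniformly on $\{q\ne0\}$. By induction in~\eqref{eq:sampler}, their samples converge to $\hat x_\star$ almost surely. So one of them, $\theta^\circ$, has $\mathbb P(\|\hat x-\hat x_\star\|\ge\delta)<\delta$. The sample $\hat x$ is continuous in $\theta$, so this probability is upper semicontinuous in $\theta$ by Fatou's lemma. The inequality therefore holds on a neighborhood of $\theta^\circ$. By Theorem~\ref{thm:flow}(b), flows started close enough to $\theta^\circ$ converge to zero-loss networks in that neighborhood.
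\end{proof}

\section{Proofs for minimizers}
\subsection{Freezing the noise}
\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Regression networks are admissible denoisers, and the weights $\omega_t$ sum to one. Hence $\inf\Lr\le\ell+\lambda N(\ell)$ for every $\ell>0$, and so $\inf\Lr\le\lambda N_0$. An $\eta$-minimizer therefore satisfies
\begin{equation}
\Ltr+\frac\lambda2\big(\|w\|^2+\|\vartheta\|^2\big)\le(1+\eta)\lambda N_0 .
\label{eq:budget}
\end{equation}
This gives the first two bounds. At $t=\infty$, the noisy input is $\epsilon$ for every $i$, so
\[
\E_\epsilon\,\frac1{n\dx}\sum_i\|F(W\epsilon+b_\infty,y_i;\vartheta)-x_i\|^2\le\frac{\Ltr}{\omega_\infty}.
\]
Some value of $\epsilon$ does at least as well as the average. Take $b=W\epsilon+b_\infty$ for that value. Then $\frac12\|\vartheta\|^2\ge N(\Ltr/\omega_\infty)$, and~\eqref{eq:budget} gives the bound on $w$.
\end{proof}

\subsection{Two-layer networks}
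\begin{proof}[Proof of Theorem~\ref{thm:twolayer}]
\textbf{Cost of interpolation.}
Let $E\in\R^{\dx\times n}$ be any matrix of targets. Draw $U\in\R^{p\times\dy}$ with independent $\N(0,1/\dy)$ entries, and let $H\in\R^{p\times n}$ have columns $\act(Uy_i)$. As $p\to\infty$, almost surely $H^\top H/p\to K$ and $\|U\|_F^2/p\to1$. For large $p$, the matrix $A=E(H^\top H)^{-1}H^\top$ satisfies $AH=E$, and
\[
\limsup_{p\to\infty}\|A\|_F\|U\|_F\le M\|E\|_F .
\]
By homogeneity of $\act$, we can rescale the two layers so that $\frac12(\|A\|_F^2+\|U\|_F^2)=\|A\|_F\|U\|_F$. So $E$ can be interpolated at any cost larger than $M\|E\|_F$.

Apply this first to the samples, and then to the residuals of a regression network with error at most $\ell$. Costs add when networks are added, so
\[
N_0\le2M\sqrt{n\dx},\qquad N_0\le N(\ell)+M\sqrt{n\dx\ell}.
\]
Lemma~\ref{lem:freeze} now gives $\Ltr\le4\lambda M\sqrt{n\dx}$ and
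\[
\|A\|_F^2\le8M\sqrt{n\dx},\qquad
\|W\|_F^2\le4M\sqrt{n\dx}\,\Big(\eta+\sqrt{\Ltr/\omega_\infty}\Big).
\]
Since $\sqrt{32}<6$, this proves~\eqref{eq:product}.

\medskip\noindent\textbf{The training Jacobian.}
Let $\widehat G_t:=\frac1n\sum_i\E_\epsilon\nabla_xD_\theta^t(x_{i,t},y_i)$. By Stein's identity,
\[
\sqrt{h_t}\,\widehat G_t=\frac1n\sum_i\E_\epsilon\big[(D_\theta^t(x_{i,t},y_i)-x_i)\epsilon^\top\big].
\]
The coordinates of $\epsilon$ are orthonormal in $L^2$, so Bessel's inequality gives $h_t\|\widehat G_t\|_F^2\le\dx\Ltr/\omega_t$. Hence
\begin{equation}
\frac{\|\widehat G_t\|_*}{\dx}\le\frac{\|\widehat G_t\|_F}{\sqrt{\dx}}\le\sqrt{\frac{\Ltr}{\omega_th_t}} .
\label{eq:trainjac}
\end{equation}

\medskip\noindent\textbf{From training to test.}
Let $\widehat P$ be the empirical law of the pairs. Let $Z$ be the supremum of $|P_{xy}(B)-\widehat P(B)|$ over all sets $B\subset\R^{\dx+\dy}$ on which an affine function is positive. This class has VC dimension $\dx+\dy+1$. Therefore $\E Z\le C\sqrt{(\dx+\dy)/n}$ with an absolute constant \citep[Theorem~8.3.23]{vershynin2018}. By the bounded-differences inequality, $Z\le\E Z+\sqrt{\dx/(2n)}$ with probability at least $1-e^{-\dx}$.

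Write $A_k$ for the columns of $A$, and $W_k^\top,U_k^\top$ for the rows of $W,U$. Then
\[
G_t-\widehat G_t=\sum_kA_kW_k^\top\,\E_\epsilon\big[(P_{xy}-\widehat P)(B_{k,\epsilon})\big],
\]
where $B_{k,\epsilon}:=\{(x,y):W_k^\top(a_tx+\sqrt{h_t}\epsilon)+U_k^\top y+(b_t)_k>0\}$. By Cauchy--Schwarz and~\eqref{eq:product},
\[
\frac{\|G_t-\widehat G_t\|_*}{\dx}\le\frac{\|A\|_F\|W\|_F}{\dx}\,Z
\le6\sqrt{\frac n{\dx}}\,\Delta\,Z\le C_0\sqrt{1+\frac{\dy}{\dx}}\;\Delta .
\]
Together with~\eqref{eq:trainjac}, this proves~\eqref{eq:jac}.
\end{proof}

\subsection{The constant \texorpdfstring{$M$}{M}, the test error and the volume}
\label{app:consequences}
\paragraph{The constant $M$.}
We follow the Hermite argument of \citet{oymak2020}. Let $c_{ij}$ be the cosine of the angle between $y_i$ and $y_j$, and let $\hat\act_m$ be the normalized Hermite coefficients of $\act$. Then
\[
K_{ij}=\frac{\|y_i\|\|y_j\|}{\dy}\sum_{m\ge0}\hat\act_m^2\,c_{ij}^m .
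\]
Each matrix $(c_{ij}^m)$ is positive semidefinite, and $\hat\act_m\ne0$ for even $m$. Suppose that $\|y_i\|^2\ge\dy/2$ for all $i$, and that for some even $m$ we have $|c_{ij}|^m\le1/(2n)$ whenever $i\ne j$. Gershgorin's theorem gives $K\succeq(\hat\act_m^2/4)I$, so $M\le2/|\hat\act_m|$.

For standard Gaussian conditions with $n\le\dy^{\,k}$ and integer $k$, the cosines are $O(\sqrt{\log\dy/\dy})$ with probability tending to one. The norm condition also holds with probability tending to one, so $m=2k+2$ works.

\paragraph{Proof of~\eqref{eq:risk}.}
Let $\bar\epsilon:=\E[\epsilon\mid x_t,y]$, so that $\epsilon-\bar\epsilon=a_t(D_\star^t-x)/\sqrt{h_t}$. Orthogonality gives
\[
\E\|\bar\epsilon\|^2=\dx\Big(1-\frac{a_t^2m_t}{h_t}\Big),\qquad
\E\langle\epsilon,D_\star^t\rangle=\E\langle\epsilon-\bar\epsilon,D_\star^t-x\rangle=\frac{\dx a_tm_t}{\sqrt{h_t}} .
\]
The first quantity is positive because $\E\langle\bar\epsilon,x_t\rangle=\dx\sqrt{h_t}$. Stein's identity gives $\E\langle\epsilon,D_\theta^t\rangle=\sqrt{h_t}\tr G_t$. Now apply Cauchy--Schwarz to $\E\langle\bar\epsilon,D_\star^t-D_\theta^t\rangle=\E\langle\epsilon,D_\star^t-D_\theta^t\rangle$.

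\paragraph{Proof of~\eqref{eq:volume}.}
Each step of the sampler is continuous and piecewise affine. On each piece, the Jacobian $G$ of the denoiser has $\|G\|_*\le\sum_k\|A_k\|\|W_k\|\le\delta\dx$. Hence
\[
|\det(\mu_jI+\nu_jG)|\le|\mu_j|^{\dx}\exp\big(|\nu_j/\mu_j|\,\|G\|_*\big)\le|\mu_j|^{\dx}\exp\big(|\nu_j/\mu_j|\,\delta\dx\big).
\]
The step multiplies volume by at most this factor. Multiply over the steps.

\subsection{The score model with a fixed skip connection}
\begin{proof}[Proof of Proposition~\ref{prop:skip}]
For any zero-loss network $\theta'$, we have $\Ltr(\theta_\lambda)+\frac\lambda2\|\theta_\lambda\|^2\le\frac\lambda2\|\theta'\|^2$. So $\theta_\lambda$ is bounded, and any limit point $\theta$ is a zero-loss network of minimum norm.

Put $z:=(x,y)$ and $v_k:=(W_k,U_k)$. Rescaling the neurons shows that $\theta$ also minimizes the cost $\sum_k\|A_k\|\|v_k\|$ among zero-loss networks of this width. Let $\mathcal I:=\{k:A_k\ne0,\ W_k\ne0\}$. Using $\act(u)=(u+|u|)/2$, write
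\[
s_\theta=Bz+H(z)+f(y),\qquad
B:=\frac12\sum_{k\in\mathcal I}A_kv_k^\top,\qquad
H(z):=\frac12\sum_{k\in\mathcal I}A_k|v_k^\top z|,
\]
where $f$ collects the neurons outside $\mathcal I$.

\medskip\noindent\textbf{Training conditions.}
At $y=y_i$, zero loss means that $s_\theta=(a_tx_i-x)/h_t$ for all $x$. So $H(\cdot,y_i)$ is affine. Group its terms by the hyperplane $\{x:v_k^\top z=0\}$. Each group sums to a fixed vector times the distance to its hyperplane. That vector is zero, because $H(\cdot,y_i)$ is differentiable at the points of this hyperplane that lie on no other. Hence $H(\cdot,y_i)=0$, and the block of $B$ acting on $x$ is $-I/h_t$.

The vectors $W_k$, $k\in\mathcal I$, therefore span $\R^{\dx}$, so there are at least $\dx$ groups. Each group has at least two neurons, so $|\mathcal I|\ge2\dx$.

\medskip\noindent\textbf{All conditions.}
By the singular value decomposition and $u=\act(u)-\act(-u)$, the map $z\mapsto Bz$ can be realized by $2\dx$ neurons at cost $2\|B\|_*$. Replacing the neurons in $\mathcal I$ by these keeps the loss zero and does not increase the width. Let $Q:=(BB^\top)^{-1/2}B$, whose rows are an orthonormal basis of the row space of $B$. Minimality gives
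\[
\sum_{k\in\mathcal I}\|A_k\|\|v_k\|\le2\|B\|_*=\sum_{k\in\mathcal I}A_k^\top Qv_k
\le\sum_{k\in\mathcal I}\|A_k\|\|Qv_k\| .
\]
So $\|Qv_k\|=\|v_k\|$ for every $k\in\mathcal I$, and each such $v_k$ lies in the row space of $B$. It follows that $H(z)$ is a function of $Bz$. At $y=y_1$, the vector $Bz$ ranges over all of $\R^{\dx}$ while $H(z)=0$. Hence $H$ vanishes identically. Thus $s_\theta+x/h_t$, and with it $D_\theta$, depends on $y$ alone.
\end{proof}

\end{document}
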